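# Unknown drift and the rate of convergence for the volatility of volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** A price is observed at $n$ equidistant times in $[0,1]$. Its hidden volatility starts away from zero and solves $dv_t=\theta s(v_t)\,dW_t+\text{drift}$. Here $W$ is independent of the Brownian motion of the price, and $s$ is a known smooth function with $|s|$ even, such as $s(x)=1$ or $s(x)=x$. Hoffmann (2002) obtained the lower bound $n^{-1/4}$ for estimating $\theta$ uniformly over drifts of linear growth. We determine how far this bound can be raised when $\theta$ ranges over $[0,1]$, and may thus be arbitrarily small.

Over Hoffmann's own class of Markov drifts, the minimax rate is $n^{-1/5}$. If the volatility drift is moreover uniformly $\beta$-Hölder, the rate is $n^{-1/4}\vee n^{-(1+2\beta)/(5+4\beta)}$. Over all adapted drifts with the same growth bound, it is $(n\log^2n)^{-1/6}$. The last lower bound comes from a volatility with Lipschitz paths which, by reacting to past returns, imitates a Brownian volatility.

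*MSC:* 62M05; 62C20; 62G10

*Keywords:* Stochastic volatility; High frequency data; Minimax rate; Nuisance drift; Detection boundary

## 1. Introduction and main results

On a fixed time interval, the drift of a volatility process cannot be estimated, and it is usually regarded as irrelevant to the estimation of the diffusion coefficient. Gloter (2000) estimated a parameter in that coefficient at the rate $n^{-1/4}$, and Hoffmann (2002) gave a lower bound of the same order. Vetter (2015) obtained this rate for the integrated volatility of volatility. Chong et al. (2024) extended the minimax theory to rough volatility. Liu (2026) found the minimax rates for the quadratic variation of $v^2$ under price jumps and bounded predictable drifts; without jumps, the rate is again $n^{-1/4}$.

Hoffmann's risk is a supremum over drifts, but his proof sets the drifts to zero. His assumptions also allow the diffusion coefficient to be arbitrarily small, and then Girsanov's theorem no longer removes the drift uniformly. We show that in this situation the drift determines the rate. The lower bound improves by a power of $n$, and the power depends on what the drift may depend on. We match each lower bound by an estimator.

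The closest result we know near $\theta=0$ is due to Li, Liu and Zhang (2022). For noisy prices, they showed that the integrated volatility of volatility is estimated faster when it vanishes, at the rate $n^{-1/5}$ instead of $n^{-1/8}$. Since noise reduces the effective sample size to $\sqrt n$, this corresponds to our upper bound $n^{-2/5}$ for $\theta^2$ at $\theta=0$. We know of no matching lower bound, and of no earlier result on the effect of feedback in the drift on this problem.

### 1.1. Statistical setting

The data are $X^n=(X_{i/n},\ i=0,\dots,n)$, where

$$X_t=x_0+\int_0^t v_u\,dB_u+\int_0^t b_u\,du,\qquad v_t=v_0+\theta\int_0^t s(v_u)\,dW_u+\int_0^t\rho_u\,du. \tag{1}$$

The pair $(B,W)$ is a standard two-dimensional Brownian motion on a filtered probability space, and $x_0$ is fixed. The parameter of interest is $\theta\in[0,1]$. The initial value $v_0$ is unknown and lies in $V=[v_-,v_+]$, where $0<v_-<v_+$.

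**Assumption S.** The known function $s$ is of class $C^2$ on $\mathbb R$, with $s'$ and $s''$ bounded. It is positive on $V$, and $|s|$ is even.

Fix $C_1,C_2>0$. We consider the following classes of models (1).

- The class $\mathcal A$ contains all models with progressively measurable drifts such that $|b_t|\le C_1(1+|X_t|)$ and $|\rho_t|\le C_2(1+|v_t|)$.
- The class $\mathcal M_0\subset\mathcal A$ contains those for which $b_t=b(t,v_t,X_t)$ and $\rho_t=\rho(t,v_t)$, the functions $b$ and $\rho$ obey the same bounds, and $(v,W)$ is independent of $B$. These are the drifts of Hoffmann (2002).
- For $0<\beta\le1$, the class $\mathcal M_\beta\subset\mathcal M_0$ is defined by the further condition
$$|\rho(t,x)-\rho(t',x')|\le C_2(1+|x|+|x'|)\,(|t-t'|+|x-x'|)^\beta.$$

#### 1.1.1. Main results

For a class $\mathcal C$, put

$$r_n(\mathcal C)=\inf_{\hat\theta}\ \sup_{\mathcal C}\ \big(E(\hat\theta-\theta)^2\big)^{1/2},$$

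where $\hat\theta$ runs over the measurable functions of $X^n$. Define

$$\varphi_n(\beta)=n^{-(1+2\beta)/(5+4\beta)},\qquad \varphi_n^*=(n\log^2n)^{-1/6}.$$

**Theorem 1.** *Under Assumption S, for $0\le\beta\le1$ and as $n\to\infty$,*
$$r_n(\mathcal M_\beta)\asymp n^{-1/4}\vee\varphi_n(\beta).$$
*In particular $r_n(\mathcal M_0)\asymp n^{-1/5}$, and the rate $n^{-1/4}$ is attainable if and only if $\beta\ge1/4$. The same holds if $\theta$ is restricted to $(0,1]$.*

**Theorem 2.** *Under Assumption S, $r_n(\mathcal A)\asymp(n\log^2n)^{-1/6}$ as $n\to\infty$.*

We also obtain the size of the smallest Brownian component that can be detected in the volatility.

**Corollary 1.** *Under Assumption S, let $(\mathcal C,\varphi_n)$ be $(\mathcal M_\beta,\varphi_n(\beta))$ with $0\le\beta\le1$, or $(\mathcal A,\varphi_n^*)$. Consider tests of $\theta=0$ against $\theta\ge K\varphi_n$ within $\mathcal C$, and let $\mathrm{err}_n(K)$ be the infimum of the sum of their two maximal error probabilities. Then*
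$$\lim_{K\to0}\liminf_n\mathrm{err}_n(K)=1,\qquad\lim_{K\to\infty}\limsup_n\mathrm{err}_n(K)=0.$$

For $s=1$ or $s(x)=x$, with $\theta\in(0,1]$, Assumptions A and B of Hoffmann (2002) hold. Theorem 1 shows that his maximal risk, normalized by $n^{-1/4}$, then diverges for every sequence of estimators. Theorem 2 gives the most that any drifts with the same growth bound can add to his lower bound.

The phenomenon is located near $\theta=0$. By Lemma 6 below with $h\asymp n^{-1/2}$, the square $\theta^2$ can be estimated at the rate $n^{-1/4}$ over all of $\mathcal A$, and so can $\theta$ if it is bounded away from zero. There is therefore no conflict with the known upper bounds. Corollary 1 does not depend on the parametrization.

#### 1.1.2. Financial interpretation

The choices $s=1$ and $s(x)=x$ give the diffusion coefficients of the models of Stein and Stein (1991) and Wiggins (1987). In both, $\theta$ is the volatility of volatility. The class $\mathcal M_0$ describes an exogenous volatility factor. The class $\mathcal A$ corresponds to the usual Itô process assumption, under which the drift may respond to returns.

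By Corollary 1, a Brownian component of size between $n^{-1/5}$ and $\varphi_n^*$ can be detected if the drift is known to be Markov. Under the Itô process assumption alone, it cannot.

### 1.2. Sketch of the proofs

*Step 1: hiding a Brownian path in the drift.* Following Hoffmann, we view the Wiener measure as a prior on the volatility path. We split $\theta W$ into a smooth part, which becomes the drift, and a remainder living at scales below $h$. For bounded drifts we can take $h\asymp\theta^2$.

A pathwise comparison would require $n\theta^2h\lesssim1$ and would only give $n^{-1/4}$ again. Instead we average over the signs of the remainder, as in nonparametric testing (Ingster and Suslina, 2003). This requires only $n\theta^2h^{3/2}\lesssim1$. Hiding a variance in a mean is familiar in regression (Wang et al., 2008), and the elbow at $1/4$ recalls that of Bickel and Ritov (1988).

*Step 2: feedback.* Squared returns measure the volatility with noise. A drift that reacts to this noise changes the spectrum of the measurements at first order. We construct two Gaussian linear systems with exactly the same output law: the state of one is a random walk, and the state of the other is smooth. We then transfer this identity to returns, by comparing both systems with a single observation-driven model.

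The identity is related to Quah's (1992) observation that the permanent component of a time series can be made arbitrarily smooth. Liu (2026) uses price-reactive jumps in a different lower bound.

*Step 3: estimators.* Bias-corrected squared differences of local variances, as in Gloter (2000) and Vetter (2015), suffice for Theorem 1 once the window is chosen from the data. For the logarithm in Theorem 2 we use exponential moments of order $\sqrt{\log n}$, which are less sensitive to a bounded drift. Jacod and Reiß (2014) use characteristic functions in a similar way against jumps.

Throughout, $n$ is large, $L=\log n$ and $I_i=((i-1)/n,i/n]$. We write $\|\cdot\|_{\rm TV}$ for the total variation distance, taken as a supremum over events, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. Constants in $\lesssim$ may depend on $s,V,C_1,C_2,x_0,\beta$ and $p$. Apart from the objects introduced before Proposition 1, notation is local to each section.

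## 2. The lower bound for Markov drifts

Say that $\theta_0$ and $\theta_1$ are *$\epsilon$-confusable in $\mathcal C$* if there are priors on $\mathcal C$, carried by $\{\theta=\theta_0\}$ and $\{\theta=\theta_1\}$, under which the laws of $X^n$ are within $\epsilon$ in total variation. In that case the two maximal errors of any test sum to at least $1-\epsilon$, and

$$r_n(\mathcal C)^2\ge(1-\epsilon)(\theta_1-\theta_0)^2/8. \tag{2}$$

We take $b=0$ in all lower bounds. Let $v_*$ be the midpoint of $V$, and let $G$ solve $G'=s(G)$ with $G(0)=v_*$. Fix $\delta>0$ such that $G([-2\delta,2\delta])\subset V$. If $F$ is adapted and absolutely continuous, Itô's formula shows that $v=G(\theta W+F)$ satisfies (1) with

$$\rho_t=s(v_t)F'(t)+\tfrac12\theta^2s(v_t)s'(v_t). \tag{3}$$

We often use the following consequence of Pinsker's inequality.

**(G)** Two products of $n$ centred normal laws, whose variance ratios lie in $[1-x,1+x]$, are within $C\sqrt n\,x$ in total variation.

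**Proposition 1.** *Let $0\le\beta\le1$ and $\epsilon>0$. For large $n$, the values $\theta_0$ and $(\theta_0^2+\tau^2)^{1/2}$ are $\epsilon$-confusable in $\mathcal M_\beta$ in each of the following cases.*

(i) *$\tau=a\varphi_n(\beta)$ and $0\le\theta_0\le\tau$, where $a>0$ is a small enough constant.*

(ii) *$\tau^2=an^{-1/4}$, where $\theta_0>0$ and $a>0$ are suitable constants.*

Part (ii) is Hoffmann's bound for our model. We include it because it follows quickly from the same lemmas.

### 2.1. Preliminaries: a mixture inequality

For a bounded path $y$, let $Q_y$ be the product of the laws $N(0,\int_{I_i}G(y_t)^2dt)$, $i\le n$. This is the law of the returns given the exogenous volatility $G(y)$. The next lemma is proved in the appendix.

**Lemma 1.** *Let $f$ and the countably many $g_\lambda$ be continuous on $[0,1]$, with $\|f\|_\infty\le\delta$. Suppose that $\eta=\sup_t\sum_\lambda|g_\lambda(t)|$ is finite. Let $H$ be the Hilbert–Schmidt norm of $\sum_\lambda g_\lambda\otimes g_\lambda$ on $L^2[0,1]$, so that $H^2=\sum_{\lambda,\mu}\langle g_\lambda,g_\mu\rangle^2$. For independent uniform signs $\varepsilon_\lambda$,*
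$$\big\|E\,Q_{f+\sum\varepsilon_\lambda g_\lambda}-Q_f\big\|_{\rm TV}\lesssim nH+\sqrt n\,\eta^2.$$

### 2.2. From a Brownian path to a smooth one

We use a $C^1$ orthonormal wavelet basis of $L^2[0,1]$ from Cohen, Daubechies and Vial (1993). It consists of $2^{j_0}$ scaling functions and, at each level $|\lambda|=j\ge j_0$, of $2^j$ wavelets $\psi_\lambda$. These have the following properties.

- Each $\psi_\lambda$ has integral zero and vanishes outside an interval $J_\lambda$ of length $O(2^{-j})$.
- We have $\|\psi_\lambda\|_\infty\lesssim2^{j/2}$ and $\|\psi_\lambda'\|_\infty\lesssim2^{3j/2}$.
- Each $J_\lambda$ meets a bounded number of intervals $J_\mu$ of any given level $|\mu|\le|\lambda|$.

The primitive $\Psi_\lambda(t)=\int_0^t\psi_\lambda$ therefore vanishes outside $J_\lambda$ and is $O(2^{-j/2})$. Expanding white noise in this basis gives

$$W=W^c+\sum_\lambda Z_\lambda\Psi_\lambda .$$

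The $Z_\lambda$ are independent standard normal variables. The coarse part $W^c$ is independent of them, is of class $C^2$, and vanishes at $0$.

**Lemma 2.** *Let $n^{-1/2}\le h\le1$. Let $\Lambda$ be a random set of indices that depends only on the moduli $(|Z_\mu|)_\mu$ and satisfies*
$$P(\lambda\in\Lambda)\lesssim(2^{|\lambda|}h)^8. \tag{4}$$
*Put $F=\tau(W^c+\sum_{\lambda\notin\Lambda}Z_\lambda\Psi_\lambda)$. For every continuous process $f$ independent of $W$,*
$$\|E\,Q_{f+\tau W}-E\,Q_{f+F}\|_{\rm TV}\le Cn\tau^2h^{3/2}+P(\|f+F\|_\infty>\delta).$$

**Proof.** Condition on $f$, on $W^c$, on all the moduli and on the signs outside $\Lambda$. This fixes $f+F$, while the signs in $\Lambda$ remain independent and uniform. On the event $\|f+F\|_\infty\le\delta$, apply Lemma 1 with $g_\lambda=\tau|Z_\lambda|\Psi_\lambda$, $\lambda\in\Lambda$.

Let $N_j=\sum_{|\lambda|=j}Z_\lambda^4\,1_{\lambda\in\Lambda}$. By (4) and Cauchy–Schwarz, $EN_j\lesssim2^j(1\wedge2^jh)^4$. The triangle inequality over levels and the bounded overlap within a level give
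$$H\lesssim\tau^2\sum_j2^{-2j}N_j^{1/2},\qquad\eta\lesssim\tau\sum_j2^{-j/2}N_j^{1/4}.$$
Hence
$$EH\lesssim\tau^2\sum_j2^{-3j/2}(1\wedge2^jh)^2\lesssim\tau^2h^{3/2},\qquad\|\eta\|_4\lesssim\tau\sum_j2^{-j/4}(1\wedge2^jh)\lesssim\tau h^{1/4}.$$
Finally, $\sqrt n\,\tau^2h^{1/2}\le n\tau^2h^{3/2}$ because $h\ge n^{-1/2}$. □

Keeping all levels with $2^jh\le1$ would cost a logarithm in the Hölder norm of $F'$. We avoid this by also discarding coefficients in the places where they are unusually large.

**Lemma 3.** *Let $0\le\beta\le1$ and $0<h\le1$. There is a set $\Lambda$, depending only on the moduli and satisfying (4), whose complement is finite and for which $q=\sum_{\lambda\notin\Lambda}Z_\lambda\psi_\lambda$ obeys*
$$|q(t)|\le Ch^{-1/2-\beta},\qquad|q(t)-q(t')|\le Ch^{-1/2-\beta}|t-t'|^\beta$$
*with a non-random constant $C$.*

**Proof.** Set
$$\Sigma_\lambda=\sum_{\mu:\ |\mu|\le|\lambda|,\ J_\mu\cap J_\lambda\ne\emptyset}2^{|\mu|(1/2+\beta)}|Z_\mu|.$$
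Put $\lambda$ in $\Lambda$ if $2^{|\lambda|}h>1$ or if $\Sigma_\lambda>h^{-1/2-\beta}$. Since $\|\Sigma_\lambda\|_{16}\lesssim2^{|\lambda|(1/2+\beta)}$, Markov's inequality gives (4).

Fix $t$. Among the indices $\lambda\notin\Lambda$ with $t\in J_\lambda$, if there are any, choose one of highest level. Its sum $\Sigma_\lambda$ contains the terms of all the others. Therefore
$$\sum_{\mu\notin\Lambda}2^{|\mu|(1/2+\beta)}|Z_\mu|\,1_{J_\mu}(t)\le h^{-1/2-\beta}.$$
This gives the first bound. The second follows because
$$|\psi_\mu(t)-\psi_\mu(t')|\lesssim2^{|\mu|(1/2+\beta)}|t-t'|^\beta\,\big(1_{J_\mu}(t)+1_{J_\mu}(t')\big).\qquad\square$$

### 2.3. Proof of Proposition 1

Take $f=\theta_0W^0$, where $W^0$ is a Brownian motion independent of $W$. Then $f+\tau W$ is a Brownian motion multiplied by $\theta_1=(\theta_0^2+\tau^2)^{1/2}$. By (3) and Assumption S, $EQ_{f+\tau W}$ is the law of the returns in a model of $\mathcal M_\beta$ with parameter $\theta_1$, provided that $\theta_1$ is small.

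(i) Let $h=n^{-2/(5+4\beta)}$. Then $\tau=ah^{1/2+\beta}$ and $n\tau^2h^{3/2}=a^2$. Take $\Lambda$ from Lemma 3. Since $\tau\to0$, there is an event of probability tending to one on which both the supremum and the $\beta$-Hölder constant of $F'$ are at most $Ca$.

For small $a$, on this event, $\|F\|_\infty\le\delta/2$ and the drift
$$\rho(t,x)=s(x)F'(t)+\tfrac12\theta_0^2s(x)s'(x)$$
is allowed in $\mathcal M_\beta$. The law of $F$ conditioned on the event thus defines a prior carried by $\{\theta=\theta_0\}$. Under this prior, the law of the returns is within $o(1)$ of $EQ_{f+F}$. Also $\|f\|_\infty\to0$ in probability. By Lemma 2, the distance between the two laws of the returns is at most $Ca^2+o(1)$.

(ii) Let $h=n^{-1/2}$ and $\Lambda=\{\lambda:2^{|\lambda|}h>1\}$, so that $n\tau^2h^{3/2}=a$. Both $f$ and $f+F$ have independent Gaussian coefficients. Their variances agree, except for $O(1/h)$ of them, which equal $\theta_0^2$ and $\theta_0^2+\tau^2$ respectively. By (G), the laws of $f$ and $f+F$ are within $Ca/\theta_0^2$. Lemma 2 gives
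$$\|EQ_{f+\tau W}-EQ_f\|_{\rm TV}\le Ca/\theta_0^2+P(\theta_0\|W^0\|_\infty>\delta).$$
Choose $\theta_0$ small, and then $a$. □

## 3. The lower bound for adapted drifts

**Proposition 2.** *For every small enough $a>0$, the values $0$ and $a\varphi_n^*$ are $\epsilon_n$-confusable in $\mathcal A$, with $\epsilon_n\to0$.*

### 3.1. Preliminaries: two Gaussian systems with the same output

Let $0<\gamma\le1/2$ and $r=1-\gamma$. Given coefficients $c_{il}$ and vectors $\zeta,R\in\mathbb R^n$, define

$$U_i=\zeta_i+\sum_{l<i}c_{il}R_l,\qquad f_1=0,\quad S_i=R_i-f_i,\quad f_{i+1}=f_i+\gamma S_i,\qquad e_i=U_i-f_i. \tag{5}$$

Here $U$ is a state, $R$ is its measurement, and $f$ is the exponentially smoothed predictor of $R$. Write $\Delta U_i=U_i-U_{i-1}$.

**Lemma 4.** *For $k=0,1$ there are coefficients $c_{il}^k$ and a centred Gaussian law $\pi_k$ with the following properties. Draw $\zeta\sim\pi_k$ and generate $R_i=U_i+\eta_i$ recursively, where the $\eta_i$ are independent standard normal variables, independent of $\zeta$. Then:*

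(a) *For both values of $k$, the $S_i$ are independent $N(0,1/r)$ variables, and $\operatorname{Var}e_i=\operatorname{Cov}(e_i,S_i)=\gamma/r$.*

(b) *For $k=1$, the $c_{il}^1$ vanish, and $U$ is a random walk whose $N(0,\gamma^2/r)$ steps are independent of $U_1$.*

(c) *For $k=0$, $\operatorname{Var}\Delta U_i\lesssim\gamma^3$ and $|\operatorname{Cov}(\Delta U_i,S_l)|\lesssim\gamma^2\log(1/\gamma)$, for all $i\ge2$ and all $l$.*

**Proof.** We work with stationary sequences indexed by $\mathbb Z$. The letter $z$ denotes both the lag operator and $\exp(\mathrm i\omega)$, $|\omega|\le\pi$. Spectral densities are normalized so that standard white noise has density $1$. Put
$$d=|1-z|^2,\qquad D=|1-rz|^2=\gamma^2+rd\asymp\gamma^2+\omega^2.$$
Define
$$\Phi_1=0,\qquad\Phi_0(z)=-\frac{\mu z}{(1-rz)^2}\quad\text{with }\mu=\frac{\gamma^2r}{1+r^2},\qquad p_k=\frac Dr-d\,|1+\Phi_k|^2.$$
Clearly $p_1=\gamma^2/r$. Since $\operatorname{Re}[(1-rz)^2/z]=\gamma^2-(1+r^2)d/2$, we find
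$$|1+\Phi_0|^2=1+\frac{\gamma^2rd-\mu(2\gamma^2-\mu)}{D^2},\qquad p_0=\frac{\gamma^6/r+2\gamma^4d+\mu(2\gamma^2-\mu)d}{D^2}.$$
The value of $\mu$ was chosen to cancel the term in $d^2$ in the last numerator. As $0<\mu\le\gamma^2/2$, we obtain
$$p_0\ge0,\qquad p_0+d\,|\Phi_0|^2\lesssim\frac{\gamma^4}{\gamma^2+\omega^2}. \tag{6}$$

Let $\eta$ be standard Gaussian white noise. Let $\xi$ be an independent centred stationary Gaussian sequence with spectral density $p_k$. Set
$$\Delta U=\xi+(1-z)\Phi_k(z)\eta,\qquad\Delta R=\Delta U+(1-z)\eta,\qquad S=(1-rz)^{-1}\Delta R.$$
For both values of $k$, the spectral density of $\Delta R$ is $D/r$. Hence $S$ is white noise with variance $1/r$.

Fix the levels by $R_1=S_1$ and $U_i=R_i-\eta_i$. Then $f_i=R_i-S_i$ satisfies the recursion in (5), and $e_i=S_i-\eta_i$. Since $\Phi_k(0)=0$, the coefficient of $\eta_i$ in $S_i$ is one. Thus $e_i$ depends only on $\xi$ and $(\eta_l)_{l<i}$, and is independent of $\eta_i$. This proves (a).

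In the same way, $U_i=e_1+\Delta U_2+\dots+\Delta U_i$ is linear in $\xi$ and $(\eta_l)_{l<i}$. Substitute $\eta_l=R_l-U_l$ successively for $1\le l<i$. This gives the form (5), with $\zeta$ linear in $\xi$ and $(\eta_l)_{l\le0}$.

For $k=1$ we have $\Delta U=\xi$, which is white noise, and $U_1$ involves only $(\xi_l)_{l\le1}$ and $(\eta_l)_{l\le0}$. This proves (b).

For $k=0$, (6) bounds the spectral density of $\Delta U$. By Cauchy–Schwarz, its cross-spectral density with $S$ is $O(\gamma^2/(\gamma+|\omega|))$. Integrating these two bounds gives (c). □

### 3.2. From Gaussian measurements to returns: a key inequality

Let
$$\ell(y,u)=-u/\sqrt2-\tfrac12y^2\exp(-\sqrt2u).$$
Up to a constant, this is the log-density of $\exp(u/\sqrt2)Z$ for a standard normal variable $Z$.

To a sequence $Y_1,\dots,Y_n$ we attach pseudo-measurements $R_i$ through the score of $\ell$:
$$f_1=0,\qquad S_i=\frac{Y_i^2\exp(-\sqrt2f_i)-1}{\sqrt2},\qquad R_i=f_i+S_i,\qquad f_{i+1}=f_i+\gamma S_i.$$
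This is consistent with (5). It is a score-driven recursion of the kind studied by Nelson and Foster (1994) and Creal, Koopman and Lucas (2013).

Let $\pi_k(\cdot\mid R)$ be the conditional law of $\zeta$ given $R$ in the Gaussian system $k$. Using independent standard normal variables $Z_i$, define two laws for $(\zeta,Y)$.

- Under $P_k$, draw $\zeta\sim\pi_k$, and then generate $Y_i=\exp(U_i/\sqrt2)Z_i$. The state $U_i$ is computed by (5) from $\zeta$ and the past pseudo-measurements.
- Under $\bar P_k$, generate $Y_i=\exp(f_i/\sqrt2)Z_i$, and then draw $\zeta\sim\pi_k(\cdot\mid R)$.

The law of $Y$ under $\bar P_k$ does not depend on $k$.

**Lemma 5.** *For small enough $\gamma$, the Kullback–Leibler divergence satisfies $\mathrm{KL}(\bar P_k\,\|\,P_k)\lesssim n\gamma^{3/2}$. Moreover, there is an absolute constant $C_3$ such that, if $\gamma\le n^{-1/2}$ and $n$ is large,*
$$\bar P_0\Big(\max_{2\le i\le n}|\Delta U_i|>C_3\gamma^{3/2}\sqrt L\Big)\le2/n.$$

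**Proof.** Under $\bar P_k$, the $S_i=(Z_i^2-1)/\sqrt2$ are independent, centred and of variance one. They satisfy $\log\bar E\exp(xS_i)\le x^2$ for $|x|\le1/4$.

Let $H$ be a linear form in $(\zeta,R)$, and let $\operatorname{Var}$ and $\operatorname{Cov}$ refer to the Gaussian system. By Gaussian regression, under $\bar P_k$ we have
$$H=\sum_lh_lS_l+N,\qquad h_l=r\operatorname{Cov}(H,S_l).$$
Here $N$ is a centred normal variable independent of $S$, and $\sum_lh_l^2+\bar EN^2\le\operatorname{Var}H$. Consequently,
$$\log\bar E\exp(xH)\le x^2\operatorname{Var}H\qquad\text{whenever }|x|\max_l|h_l|\le1/4. \tag{7}$$

For $k=0$, apply (7) to $H=\Delta U_i$ with $x=\pm\gamma^{-3/2}\sqrt L$. Lemma 4(c) shows that this is allowed, and that the right-hand side is $O(L)$. Markov's inequality and a union bound prove the second assertion.

For the first assertion, let $\mathsf n_w$ be the $N(0,w)$ density. By Lemma 4(a), the density of $R$ in the Gaussian system is $\prod_i\mathsf n_{1/r}(S_i)$. Bayes' formula reads
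$$\frac{d\pi_k(\cdot\mid R)}{d\pi_k}(\zeta)=\prod_i\frac{\mathsf n_1(S_i-e_i)}{\mathsf n_{1/r}(S_i)}.$$
It follows that
$$\log\frac{d\bar P_k}{dP_k}=\sum_i\log\frac{\mathsf n_1(S_i)}{\mathsf n_{1/r}(S_i)}+\sum_i\Big[S_ie_i-\tfrac12e_i^2-\ell(Y_i,f_i+e_i)+\ell(Y_i,f_i)\Big]. \tag{8}$$
Each term of the first sum has mean $-\frac12(\gamma+\log(1-\gamma))=O(\gamma^2)$.

For the second sum, note that
$$\ell(Y_i,f_i+e_i)-\ell(Y_i,f_i)=-e_i/\sqrt2+\tfrac12(1+\sqrt2S_i)\big(1-\exp(-\sqrt2e_i)\big).$$
By Taylor's formula, the bracket in (8) equals
$$S_ie_i^2/\sqrt2+O\big((1+|S_i|)\,|e_i|^3\exp(\sqrt2|e_i|)\big).$$

Now take $H=e_i$. By Lemma 4(a), $\operatorname{Var}H\le2\gamma$ and $h_i=\gamma$. Thus $\bar E\,S_ie_i^2=\gamma^2\bar ES_i^3=O(\gamma^2)$. Since $\max_l|h_l|\le\sqrt{2\gamma}$, inequality (7) bounds $\bar E\exp(|e_i|/(6\sqrt\gamma))$ by a constant. By Hölder's inequality, the remainder has mean $O(\gamma^{3/2})$. Summing over $i$ completes the proof. □

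### 3.3. Proof of Proposition 2

Let $\theta=a\varphi_n^*$ and $\kappa=s(v_*)/v_*$. Define $\gamma$ by $\gamma^2/r=2\kappa^2\theta^2/n$. Then
$$n\gamma^{3/2}\asymp a^{3/2}L^{-1/2}. \tag{9}$$
By Lemma 5 and Pinsker's inequality, $\|P_k-\bar P_k\|_{\rm TV}\to0$. The laws of $Y$ under $P_0$ and $P_1$ are therefore within $o(1)$ of each other. It remains to realize each of them, up to $o(1)$, as the law of
$$Y_i=\sqrt n\,(X_{i/n}-X_{(i-1)/n})/v_*$$
under a prior on $\mathcal A$.

Both constructions start from $v_0=v_*\exp(U_1/\sqrt2)$, where $U_1=\zeta_1\sim N(0,\gamma/r)$. Conditioning the priors on $v_0\in V$ changes the laws by $o(1)$.

(a) *A volatility with no Brownian part.* Draw $\zeta\sim\pi_0$. Compute $U_i$ from $\zeta$ and the actual returns $Y_1,\dots,Y_{i-1}$, so that it is known at time $(i-1)/n$. Keep $v$ constant on $I_1$. On $I_i$, $i\ge2$, let $\sqrt2\log(v_t/v_*)$ move linearly from $U_{i-1}$ to $U_i$. If $|\Delta U_i|>C_3\gamma^{3/2}\sqrt L$ for some $i$, let $i_*$ be the first such index, and keep $v$ constant from time $(i_*-1)/n$ onwards instead.

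For each $\zeta$, this is a model (1) with parameter $0$. By (9),
$$|\rho_t|\le C_3\,n\gamma^{3/2}\sqrt L\,v_t\le Ca^{3/2}v_t,$$
so the drift is allowed in $\mathcal A$ when $a$ is small.

For $i<i_*$, the conditional law of $Y_i$ given $\zeta$ and the past returns is centred normal, with variance $\exp(\sqrt2U_i)(1+O(1/n))$. By the chain rule, the law of $(\zeta,(Y_i)_{i<i_*})$ has divergence $O(1/n)$ from its law under $P_0$. By Lemma 5, with $P_0$-probability tending to one there is no such index $i_*$. Hence the law of $Y$ is within $o(1)$ of its law under $P_0$.

(b) *A volatility with parameter $\theta$.* Draw $U_1$ independently of $(B,W)$, and put $y_t=U_1/(\sqrt2\kappa)+\theta W_t$. By Lemma 4(b), the sequence $U_i=\sqrt2\kappa\,y_{(i-1)/n}$ has law $\pi_1$. We therefore need a model (1) whose volatility is close to $v_*\exp(\kappa y_t)$.

Near $0$, write $v_*\exp(\kappa y)=G(y+q(y))$. The function $q$ is of class $C^2$, and $q(0)=q'(0)=0$ by the choice of $\kappa$. Extend it to a $C^2$ function on $\mathbb R$. Put
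$$A_t=\sqrt n\int_{t-n^{-1/2}}^tq(y_{u\vee0})\,du,$$
and stop $A$ when $|A'_t|$ first reaches $a$. By (3), for small $a$, the volatility $v_t=G(y_t+A_t)$ has parameter $\theta$ and a drift allowed in $\mathcal A$.

With probability tending to one, $\|y\|_\infty\le\theta L$, and the oscillation of $y$ over every interval of length $x$ is at most $\theta L\sqrt x$, for both $x=n^{-1}$ and $x=n^{-1/2}$. On this event,
$$|A_t'|\lesssim\theta^2L^2n^{1/4}=o(1),\qquad|A_t-q(y_t)|\lesssim\theta^2L^2n^{-1/4}=o(n^{-1/2}).$$
So $A$ is not stopped. As $\theta L\to0$, we get $v_t=v_*\exp(U_i/\sqrt2)(1+o(n^{-1/2}))$ uniformly in $i$ and $t\in I_i$. Applying (G) conditionally on $y$ shows that the law of $Y$ is within $o(1)$ of its law under $P_1$. □

## 4. The upper bounds

### 4.1. Preliminaries

The Burkholder–Davis–Gundy (BDG) and Gronwall inequalities show that $\sup_t|v_t|$ and $\sup_t|X_t|$ have moments of all orders, bounded uniformly over $\mathcal A$. They also give
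$$\Big\|\sup_{t\le u\le t+h}|v_u-v_t|\Big\|_p\lesssim h+\theta\sqrt h. \tag{10}$$
We have $d(v_t^2)=\alpha_t\,dt+2\theta v_ts(v_t)\,dW_t$, with $\alpha_t=2v_t\rho_t+\theta^2s(v_t)^2$. Put
$$g(x)=4x^2s(x)^2,\qquad\omega=(h+\theta\sqrt h)^\beta,$$
where $\beta=0$ for the class $\mathcal A$. Then $\|\alpha_u-\alpha_t\|_p\lesssim\omega$ for $|u-t|\le h$.

Let $w$ be the $1$-periodic function equal to $1,-2,1$ on the three thirds of $(0,1]$, and let $\chi(u)=-\int_0^uw$. Then
$$\chi(0)=\chi(1)=0,\qquad\int_0^1\chi=0,\qquad\int_0^1\chi^2=\frac1{27},\qquad\int_0^1w^2=2.$$

Take $h=m/n\le1$, where $m$ is a multiple of $3$, and consider the complete blocks $T_j=((j-1)h,jh]$ in $[0,1]$. Let $w_i$ be the value of $w(t/h)$ on $I_i$, and set
$$Z_i=n(X_{i/n}-X_{(i-1)/n})^2,\qquad D_j=\frac1m\sum_{I_i\subset T_j}w_iZ_i .$$
For $t\in I_i$, let $\xi_t=\int_{(i-1)/n}^tv_u\,dB_u$, and put $Z_i^0=n\xi_{i/n}^2$. Then $\|Z_i-Z_i^0\|_p\lesssim n^{-1/2}$.

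Itô's formula for $\xi^2$ and an integration by parts give $D_j=A_j+M_j+N_j+E_j$, where
$$A_j=\int_{T_j}\chi(t/h)\alpha_t\,dt,\qquad M_j=2\theta\int_{T_j}\chi(t/h)v_ts(v_t)\,dW_t,\qquad N_j=\frac2h\int_{T_j}w(t/h)\xi_tv_t\,dB_t,$$
and $E_j$ collects the terms $Z_i-Z_i^0$. Using $\int_0^1\chi=0$ for the first bound, we obtain
$$\|A_j\|_p\lesssim h\omega,\quad\|M_j\|_p\lesssim\theta\sqrt h,\quad\|N_j\|_p\lesssim m^{-1/2},\quad\|E_j\|_p\lesssim n^{-1/2}. \tag{11}$$
The two stochastic integrals are orthogonal. Their brackets over $T_j$ are
$$\langle M\rangle_j=\theta^2\int_{T_j}\chi(t/h)^2g(v_t)\,dt,\qquad\langle N\rangle_j=\frac4{h^2}\int_{T_j}w(t/h)^2\xi_t^2v_t^2\,dt. \tag{12}$$

### 4.2. A quadratic and an exponential statistic

**Lemma 6.** *For each such $h$ there is a statistic $\hat q_h\ge0$ such that, uniformly over $\mathcal M_\beta$,*
$$\|\hat q_h-\theta^2\|_4\lesssim\theta^2(\sqrt h+n^{-1/4})+\theta\omega\sqrt h+\omega^2h+\frac1{nh^{3/2}}. \tag{13}$$
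*Over $\mathcal A$, the same bound holds with $\omega=1$ and the additional term $(nh)^{-1/2}$.*

**Proof.** With sums restricted to complete blocks, put
$$Q=\sum_jD_j^2-\frac2{3m^2}\sum_iw_i^2Z_i^2,\qquad\Gamma=\int_0^1g(v_t)\,dt.$$
All the following bounds hold in every $L^p$.

Replace $Z_i$ by $Z_i^0$ and apply Itô's formula to $\xi^4$. This shows that the term subtracted in $Q$ equals $\sum_j\langle N\rangle_j+O(n^{-3/2}h^{-2})$. The error is at most of order $1/(nh^{3/2})$.

The variables $(M_j+N_j)^2-\langle M\rangle_j-\langle N\rangle_j$ are martingale differences. By BDG and (11), their sum is $O(\theta^2\sqrt h+1/(nh^{3/2}))$. By (10), $\sum_j\langle M\rangle_j=\theta^2\Gamma/27+O(\theta^2\sqrt h)$.

The remaining products are bounded directly by (11):

| Sum over $j$ of | $A_j^2$ | $A_jM_j$ | $E_j^2$ | $E_jM_j$ | $E_jN_j$ | $A_jN_j$ |
|---|---|---|---|---|---|---|
| Order | $\omega^2h$ | $\theta\omega\sqrt h$ | $1/(nh)$ | $\theta/\sqrt{nh}$ | $1/(nh^{3/2})$ | $\omega/\sqrt{nh}$ |

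We also have $2|A_jE_j|\le A_j^2+E_j^2$ and $\theta/\sqrt{nh}\le\theta^2\sqrt h+1/(nh^{3/2})$. Thus only the last column can exceed the right-hand side of (13). It gives the additional term over $\mathcal A$.

In $\mathcal M_\beta$, condition on $(v,W)$. The $A_j$ are then fixed, and the $N_j$ are independent and centred. Hence $\sum_jA_jN_j=O(\omega/\sqrt n)=O(\omega^2h+1/(nh))$. This proves the announced bounds for $27Q-\theta^2\Gamma$.

It remains to divide by an estimate of $\Gamma$. Since $|s|$ is even, $g(v)=\tilde g(v^2)$, where $\tilde g(x)=g(\sqrt x)$ satisfies $|\tilde g'(x)|\lesssim1+x$. Average the $Z_i$ over consecutive groups of $\lfloor\sqrt n\rfloor$ indices, apply $\tilde g$, and let $\hat\Gamma$ be the resulting Riemann sum. By BDG and (10), $\|\hat\Gamma-\Gamma\|_p\lesssim n^{-1/4}$.

The function $g$ is bounded away from zero near $V$. So (10) gives $P(\Gamma<x)\lesssim x^p$ for every $p$, and $1/\Gamma$ has bounded moments of all orders. In particular, $P(\hat\Gamma<\Gamma/2)$ decays faster than every power of $n$.

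Let $\hat q_h$ be the projection of $27Q/\hat\Gamma$ on $[0,1]$, with $\hat q_h=0$ if $\hat\Gamma=0$. On the event $\hat\Gamma\ge\Gamma/2$,
$$|\hat q_h-\theta^2|\le\frac2\Gamma\big(|27Q-\theta^2\Gamma|+\theta^2|\hat\Gamma-\Gamma|\big).$$
Hölder's inequality concludes the proof. □

**Lemma 7.** *Let $\varphi_n^*\le\tau\le L\varphi_n^*$. There is a statistic $\tilde q_\tau\ge0$ such that $\|\tilde q_\tau-\theta^2\|_4\lesssim\tau\varphi_n^*$, uniformly over the models of $\mathcal A$ with $\theta\le\tau$.*

**Proof.** Take $h\asymp1/(\tau\sqrt n)$. Then
$$mh\asymp\tau^{-2},\qquad h\sqrt m\asymp(\varphi_n^*/\tau)^{3/2}\sqrt L.$$
We use only the blocks contained in $[0,n^{-1/6}]$. Their number $J$ satisfies $J\gtrsim n^{1/6}L^{-1/3}$. Put
$$\Sigma_j=m(\langle M\rangle_j+\langle N\rangle_j),\qquad\Sigma=4v_0^4+mh\,\theta^2g(v_0)/27.$$
Since $\theta\le\tau$, we have $\Sigma\le C_4$ for a constant $C_4$.

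In (12), replace $v$ by $v_0$, also inside $\xi$. By (10), this changes $\Sigma_j$ by $O(n^{-1/12})$ in every $L^p$. After the replacement, $m\langle M\rangle_j$ equals $\Sigma-4v_0^4$, and $m\langle N\rangle_j$ is an average of $m$ independent variables whose overall mean is $4v_0^4$. Thus $\|\Sigma_j-\Sigma\|_p\lesssim n^{-1/12}$.

Let $\hat v_0$ be the square root of the mean of the $Z_i$ over $T_1$, projected on $V$. High moments and a union bound show that, outside an event of probability $O(1/n)$, for all $j\le J$,
$$|\Sigma_j-\Sigma|+\sqrt m\,|E_j|+|\hat v_0-v_0|\le1/L,\qquad\sqrt m\,|A_j|\le C(\varphi_n^*/\tau)^{3/2}\sqrt L. \tag{14}$$
For the last bound we use that, outside such an event, $|v_t-v_0|\le1$ on $[0,n^{-1/6}]$.

Define $\lambda>0$ by $\lambda^2(C_4+1)=L/12$. On $T_j$, consider the martingale whose terminal value is $\sqrt m(M_j+N_j)$, and stop it when its bracket reaches $C_4+1$. Let $\mathcal E_j$ be the terminal value of the stochastic exponential of $\lambda$ times this stopped martingale.

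The $\mathcal E_j-1$ are martingale differences, and $E\mathcal E_j^2\le\exp(\lambda^2(C_4+1))=n^{1/12}$. By Chebyshev's inequality, $J^{-1}\sum_j\mathcal E_j\in[1/2,3/2]$ outside an event of probability $O(n^{-1/13})$.

When (14) holds, no stopping occurs, and
$$\lambda\sqrt m\,D_j=\log\mathcal E_j+\tfrac12\lambda^2\Sigma+O\big(1+L(\varphi_n^*/\tau)^{3/2}\big).$$
Define
$$\hat\Sigma=\frac2{\lambda^2}\log\Big(\frac1J\sum_{j\le J}\exp(\lambda\sqrt m\,D_j)\Big).$$
Outside the two exceptional events,
$$|\hat\Sigma-\Sigma|\lesssim1/L+(\varphi_n^*/\tau)^{3/2}\lesssim\varphi_n^*/\tau.$$

Let $\tilde q_\tau$ be the projection of $27(\hat\Sigma-4\hat v_0^4)/(mh\,g(\hat v_0))$ on $[0,\tau^2]$. Outside the exceptional events, its error is $O(\tau\varphi_n^*)$. These events contribute $O(\tau^2n^{-1/52})=O(\tau\varphi_n^*)$ to the $L^4$ norm. □

### 4.3. Proof of Theorems 1 and 2 and of Corollary 1

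The best window depends on the size of $\theta$. The following lemma, proved in the appendix, removes this dependence.

**Lemma 8.** *Let $0<\varphi\le1$. Suppose that for each $\tau\in[\varphi,1]$ there is a statistic $q_\tau\ge0$ such that $\|q_\tau-\theta^2\|_4\le C\tau\varphi$ in every model of $\mathcal C$ with $\theta\le\tau$. Then $r_n(\mathcal C)\le C'\varphi$, where $C'$ depends only on $C$.*

*Proof of Theorem 1.* The lower bound follows from (2) and Proposition 1. Taking $\theta_0=\tau$ in part (i) shows that the value $\theta=0$ is not needed.

For the upper bound we may assume that $\beta\le1/4$, since a larger $\beta$ implies the condition for $\beta=1/4$ with another constant $C_2$. Let $\varphi=\varphi_n(\beta)$, so that $\varphi\ge n^{-1/4}$. Put $h_0=(n\varphi^2)^{-2/3}$, which satisfies $h_0^{1/2+\beta}=\varphi$.

Let $\tau\in[\varphi,1]$ and $\theta\le\tau$. Apply Lemma 6 with
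$$h\asymp(n\tau\varphi)^{-2/3}=h_0(\varphi/\tau)^{2/3}.$$
Then $1/(nh^{3/2})\asymp\tau\varphi$ and $\tau\sqrt h\lesssim(n\varphi)^{-1/3}\le\varphi$. Since $\varphi\le\sqrt{h_0}$, we also have
$$\omega\sqrt h\lesssim h_0^{1/2+\beta}+h_0^{1/2}(\varphi\sqrt{h_0})^\beta(\tau/\varphi)^{(2\beta-1)/3}\lesssim\varphi.$$
Every term of (13) is therefore $O(\tau\varphi)$, and Lemma 8 applies. □

*Proof of Theorem 2.* The lower bound follows from (2) and Proposition 2.

For $L\varphi_n^*\le\tau\le1$ and $\theta\le\tau$, apply Lemma 6 with $h\asymp1/(\tau\sqrt n)$. Since $\tau\ge n^{-1/6}$, every term is $O(\tau^{1/2}n^{-1/4})$. Now $n^{-1/4}=(L\varphi_n^*)^{1/2}\varphi_n^*$, so this is $O(\tau\varphi_n^*)$. Lemma 7 covers the smaller values of $\tau$. We conclude by Lemma 8. □

*Proof of Corollary 1.* The first limit follows from Proposition 1(i) with $\theta_0=0$, and from Proposition 2. For $\mathcal A$ and $\mathcal M_0$, the second limit follows from the theorems and Chebyshev's inequality.

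For $0<\beta\le1$, let $\varphi=\varphi_n(\beta)$, $h\asymp n^{-2/(5+4\beta)}$ and $\tau=\theta\vee\varphi$. Then $1/(nh^{3/2})\asymp\varphi^2$, and
$$\omega\sqrt h\lesssim\varphi+\tau\varphi^{\beta-1}h^{(1+\beta)/2}\asymp\varphi+\tau h^{\beta^2}.$$
By (13), $\|\hat q_h-\theta^2\|_4\lesssim\tau\varphi+o(1)\tau^2$, uniformly over $\mathcal M_\beta$. For $K\ge1$, the test that rejects when $\hat q_h>K^2\varphi^2/2$ thus has errors $O(K^{-4})+o(1)$. □

## Appendix A

### A.1. Proof of Lemma 1

Total variation is at most one, so we may assume that $nH+\sqrt n\,\eta^2$ is smaller than a suitable constant. In particular $\eta\le\delta$. Put $\sigma_i^2=\int_{I_i}G(f)^2$, and define $\mathcal L:L^2[0,1]\to\mathbb R^n$ by
$$(\mathcal Lg)_i=\sigma_i^{-2}\int_{I_i}(G^2)'(f)\,g.$$
We have $|(\mathcal Lg)_i|\lesssim n\int_{I_i}|g|$, so that $\|\mathcal L\|^2\lesssim n$.

Let $u=\sum_\lambda\varepsilon_\lambda\mathcal Lg_\lambda$. Then $|u_i|\lesssim\eta$. Under $Q_{f+\sum\varepsilon_\lambda g_\lambda}$, the $i$th variance is $\sigma_i^2(1+u_i+O(\eta^2))$. By (G), replacing it by $\sigma_i^2(1+u_i)$ costs $O(\sqrt n\,\eta^2)$ in total variation. Let $\bar Q$ be the resulting mixture.

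If $u'$ is an independent copy of $u$, a Gaussian integration gives
$$\int\Big(\frac{d\bar Q}{dQ_f}\Big)^2dQ_f=E\prod_i(1-u_iu_i')^{-1/2}\le\exp(Cn\eta^4)\,E\exp\big(\tfrac12\langle u,u'\rangle\big).$$

The covariance matrix of $u$ is $\Sigma=\mathcal L(\sum_\lambda g_\lambda\otimes g_\lambda)\mathcal L^*$, and $\|\Sigma\|_{\rm HS}\lesssim nH$. Since $\cosh x\le\exp(x^2/2)$, the Laplace transform of $u$ is at most that of $N(0,\Sigma)$. We may thus replace first $u$, and then $u'$, by independent $N(0,\Sigma)$ vectors. For $\|\Sigma\|_{\rm HS}\le1$, this yields
$$E\exp\big(\tfrac12\langle u,u'\rangle\big)\le\det(I-\Sigma^2/4)^{-1/2}\le\exp(\|\Sigma\|_{\rm HS}^2).$$
The chi-square divergence of $\bar Q$ from $Q_f$ is therefore $O(n^2H^2+n\eta^4)$. Its square root bounds the total variation distance. □

### A.2. Proof of Lemma 8

Consider the grid of numbers $2^{-k}$ in $[\varphi,1]$. Let $\hat\tau$ be the largest grid point $\tau$ with $q_\tau>\tau^2/16$, and put $\hat\theta=\hat\tau\wedge\sqrt{q_{\hat\tau}}$. If there is no such point, put $\hat\tau=\hat\theta=0$. We split the quadratic risk into three parts.

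(a) Suppose that $\hat\tau$ is a grid point $\tau\ge8\theta$. Then $q_\tau-\theta^2>3\tau^2/64$, which has probability $O(\varphi^4/\tau^4)$. The error is at most $\tau$. These events contribute $O(\sum_\tau\varphi^4/\tau^2)=O(\varphi^2)$.

(b) Suppose that $\hat\tau$ is a grid point $\tau\in[\theta,8\theta)$. There are at most three such points. For each of them the error is at most $|q_\tau-\theta^2|/\theta$, whose $L^2$ norm is $O(\varphi)$.

(c) In all remaining cases $0\le\hat\theta\le\theta$, so the error is at most $\theta$. This is enough if $\theta\le2\varphi$. Otherwise there is a grid point $\tau\in[\theta,2\theta)$, and it must satisfy $q_\tau\le\tau^2/16<\theta^2/4$. This has probability $O(\varphi^4/\theta^4)$, and so contributes $O(\varphi^2)$. □
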